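# Activation Functions for Which Every Minimal Perceptron Network Has a Regular Information Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** – Fukumizu (1996) proved that a three-layer network of logistic units has a positive definite Fisher information matrix exactly when it is minimal, and asked for which activation functions minimality implies regularity. We answer this question. For an activation function of class $C^1$, the implication holds in all input and output dimensions if and only if the equation $f+g'+xh'=0$ has only constant solutions among functions computed by one-dimensional networks. We verify this condition for every non-polynomial odd or even function that is analytic with polynomial growth in sectors around $\pm\infty$ and whose $k$th derivative is bounded by $\exp(o(k^2))$. For all these functions, regularity, minimality and irreducibility coincide at every parameter. The smoothness threshold is exact: for each $c>0$ the conclusion fails for a sigmoid whose $k$th derivative is bounded by $\exp(ck^2)$. When the symmetry assumption is dropped, exactly two obstructions to regularity appear.

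**Keywords** – Multilayer perceptron, Information matrix, Activation function, Minimality, Irreducibility, Functional-differential equation.

## 1 INTRODUCTION

A feed-forward network trained by least squares is a parametric regression model. The classical theory of such models, including the asymptotic normality of the estimator and the criterion of Akaike (1974), needs an invertible Fisher information matrix (White, 1989). A superfluous hidden unit can destroy invertibility. For statistical purposes, the question is whether anything else can. If not, every function computed by a network has a regular representation, obtained by using as few hidden units as possible.

For logistic and tanh units, nothing else can. Sussmann (1992) showed that a network is minimal unless it has one of three evident redundancies, and Fukumizu (1996) showed that the same redundancies account for every singular information matrix. Fukumizu also found a minimal network with a singular matrix for the activation function $t+e^{-t^2}$. He posed the problem of characterizing the activation functions for which this cannot happen.

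Several lines of work bear on the problem. Albertini et al. (1993), Kůrková and Kainen (1994), and Vlačić and Bölcskei (2021) study uniqueness of the weights for wider classes of activation functions. Uniqueness concerns linear relations among the hidden units, whereas regularity also involves their derivatives. Zhang et al. (2023) and Zhang (2024) prove independence results for units without biases, for generic activation functions, and for several particular ones. Grohs and Trödler (2026) extend Fukumizu's theorem to deep tanh networks, again by an analysis of poles, and Bioli et al. (2026) show that irreducible three-layer tanh networks form an embedded manifold. Kirisits et al. (2025, Section 7.5) point out that the convergence theory of Gauss–Newton methods needs independence results valid at all nearby parameters, and that such results are lacking.

We solve Fukumizu's problem in two steps. First, for an arbitrary $C^1$ activation function, we reduce it to a single linear equation in one variable. Second, we show that this equation has only trivial solutions for every sufficiently smooth symmetric function with well-behaved tails, and we determine exactly how much smoothness is needed. Our proof uses a maximum principle for derivatives of high order in place of poles. It therefore applies equally to the logistic function, to entire functions such as the error function, and to non-analytic sigmoids that are constant outside an interval.

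Section 2 fixes the terminology. Section 3 states the theorems and applies them to activation functions in common use. The proofs are in Section 4, and Section 5 discusses what remains open.

## 2 DEFINITIONS AND PRELIMINARIES

### 2.1 Neural Networks

Throughout, $\rho:\mathbf R\to\mathbf R$ is of class $C^1$.

**Definition 1** A *network* with $L$ inputs, $M$ outputs and $H\ge0$ hidden units is a map with components

$$f^i(\mathbf x;\boldsymbol\theta)=\sum_{j=1}^H w_{ij}\,\rho(z_j)+\eta_i,\qquad z_j=\mathbf u_j\cdot\mathbf x+\zeta_j,\qquad(1\le i\le M),\tag{1}$$

where $\mathbf x\in\mathbf R^L$ and $\boldsymbol\theta=(w_{ij},\eta_i,\mathbf u_j,\zeta_j)$. We write $\mathbf w_j=(w_{1j},\dots,w_{Mj})^T$.

**Definition 2** (Sussmann, 1992; Fukumizu, 1996) A network is *minimal* if its map cannot be computed with fewer hidden units. It is *irreducible* if $\mathbf u_j\ne\mathbf 0$ and $\mathbf w_j\ne\mathbf 0$ for all $j$, and $z_j\ne\pm z_k$ as functions for $j\neq k$.

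### 2.2 Fisher Information Matrix

The input has a positive continuous density, and the output is observed with Gaussian noise of fixed nonsingular covariance. We assume that the density decays fast enough for the Fisher information matrix $I(\boldsymbol\theta)$ to be finite. A network is *regular* if $I(\boldsymbol\theta)$ is positive definite, and *singular* otherwise.

Since $I(\boldsymbol\theta)$ is a Gram matrix of the partial derivatives of (1), we have the following criterion.

**Lemma 1** (Fukumizu, 1996, Lemma 2) *A network is regular if and only if the identities*

$$\alpha_{i0}+\sum_{j=1}^H\big[\alpha_{ij}\,\rho(z_j)+w_{ij}\,\ell_j(\mathbf x)\,\rho'(z_j)\big]=0,\qquad(1\le i\le M),\tag{2}$$

*with real constants $\alpha_{i0},\alpha_{ij}$ and real affine functions $\ell_j$, force all these constants and functions to vanish.*

**Definition 3** The function $\rho$ has the *regularity property* if every minimal network is regular, for all $L$, $M$ and $H$.

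### 2.3 Classes of Activation Functions

Let $\mathcal V$ be the linear span of $1$ and the functions $\rho(ax+b)$ with $a\ne0$. It consists of all functions computed by networks with $L=M=1$. Let $\mathcal V_+$ be the subspace obtained by allowing only $a>0$, and put

$$\mathcal T_+=\{f+g'+xh'\mid f,g,h\in\mathcal V_+\}.$$

**Definition 4** A non-polynomial function $F$ on $\mathbf R$ is *symmetric* if one of $F(x)\pm F(-x)$ is constant. It is *nearly symmetric* if one of them is a polynomial.

A center of symmetry other than $0$ can be absorbed into the biases.

**Definition 5** A non-polynomial function $\rho\in C^\infty(\mathbf R)$ is *admissible* if it satisfies the following conditions.

- **(A1)** For some $R_0\ge1$, $\varepsilon_0\in(0,1)$ and $p\in\mathbf N$, its restriction to $|x|>R_0$ has a holomorphic extension to $\{z : |\mathrm{Re}\,z|>R_0,\ |\mathrm{Im}\,z|<\varepsilon_0|\mathrm{Re}\,z|\}$ that is bounded by a multiple of $|z|^p$.
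- **(A2)** The numbers $m_k=\sup_{x\in\mathbf R}|\rho^{(k)}(x)|$ satisfy $\limsup_{k\to\infty}k^{-2}\log m_k\le0$.

Under (A1), Cauchy's estimate on the disc of radius $\varepsilon_0|x|/2$ about $x$ gives

$$|\rho^{(k)}(x)|\le(C_0k)^k\,|x|^{p-k},\qquad(|x|\ge2R_0,\ k\ge1).\tag{3}$$

So (A2) is a condition on a bounded interval only. It holds automatically if $\rho$ is real analytic or belongs to a Gevrey class. The logistic function $\sigma$, tanh, arctan, erf, $t/\sqrt{1+t^2}$, $e^{-t^2}$, softplus, GELU, SiLU and Mish are all admissible.

**Lemma 2**

1. *In a minimal network, every $\mathbf w_j$ is nonzero and $1,\rho(z_1),\dots,\rho(z_H)$ are linearly independent.*
2. *Let $\rho$ be symmetric and fix $L$. Suppose that $1,\rho(z_1),\dots,\rho(z_n)$ are linearly independent whenever the $z_j$ are nonconstant and distinct up to sign. Then a network with $L$ inputs is minimal if and only if it is irreducible.*

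**[Proof]** If either assertion in part 1 failed, a unit could be eliminated. For symmetric $\rho$, part 1 shows that minimal networks are irreducible. Conversely, suppose that an irreducible network has the same map as a smaller one. Then one of its $z_j$ differs, even up to sign, from all those of the smaller network. Subtract the two maps, absorb constant units, and merge units that agree up to sign. The coefficient $\mathbf w_j\neq\mathbf 0$ survives, contrary to the assumed independence. **Q.E.D.**

## 3 MAIN THEOREMS

The first theorem assumes nothing beyond continuous differentiability.

**Theorem 1** *A function $\rho\in C^1(\mathbf R)$ has the regularity property if and only if it satisfies the following condition:*

**(C)** *If $f,g,h\in\mathcal V$ and $f(x)+g'(x)+xh'(x)=0$ for all $x$, then $f$, $g$ and $h$ are constant.*

The freedom in $M$ is essential here. For $\rho=\sin$, minimal networks with one output are regular, but the minimal network $(\sin x,\sin(x+\pi/2))$ is singular.

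Our central result shows that the conclusions of Sussmann and Fukumizu do not depend on the particular form of the logistic function.

**Theorem 2** *Let $\rho$ be admissible.*

1. *If $\rho$ is symmetric, then regularity, irreducibility and minimality of a network are equivalent.*
2. *If $\rho$ is nearly symmetric, then every irreducible network is regular.*
3. *Without any symmetry assumption, an irreducible network is regular provided that no $\mathbf u_j$ is a negative multiple of another.*

**Corollary 1** *For a symmetric admissible activation function, any singular network can be made regular, without changing its map, by deleting idle or constant units and merging units that agree up to sign.*

By part 3, every failure of the regularity property for an admissible function involves a reflection. The next theorem identifies these failures.

**Theorem 3** *An admissible function $\rho$ lacks the regularity property if and only if one of the following holds:*

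- **(a)** *some network computes the identity function, that is, $x\in\mathcal V$;*
- **(b)** *$\mathcal T_+$ contains a nearly symmetric function, but $\mathcal V_+$ does not.*

*In either case there is a minimal singular network with $L=M=1$.*

Finally, the bound in (A2) is optimal, and (A1) cannot be omitted even for analytic sigmoids.

**Theorem 4** *In each of the following classes there is a symmetric function that admits a minimal singular network with $L=M=1$:*

1. *for any given $c>0$, the nondecreasing $C^\infty$ functions that are constant on each side of a bounded interval and satisfy $m_k\le e^{ck^2}$ for all $k$;*
2. *the entire functions that satisfy (A2) and are bounded and strictly increasing on $\mathbf R$.*

### Examples

**Softplus, GELU and SiLU.** These satisfy $\rho(t)-\rho(-t)=t$, so they fall under (a), as does Fukumizu's $t+e^{-t^2}$. By Theorem 2, a minimal singular network must then contain a pair with $z_j=-z_k$. More generally, Theorem 3 shows that a nearly symmetric admissible function has the regularity property exactly when it is symmetric.

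**The squared logistic function.** For $\rho=\sigma^2$ we have $\rho+\rho'=3\sigma^2-2\sigma^3$, and therefore

$$\rho(x)+\rho(-x)+\rho'(x)+\rho'(-x)=1.$$

Condition (C) fails. Since $\rho$ is bounded, this is an instance of (b). Thus an increasing sigmoid with poles at the same points as $\sigma$ need not have the regularity property.

**ELU.** Let $\rho(t)=t$ for $t\ge0$ and $\rho(t)=e^t-1$ for $t<0$. Then $\rho-\rho'+1=\max(t,0)$. Hence $f=\rho(2x)-2\rho(x)-1$ and $g=2\rho(x)-\rho(2x)/2$ satisfy $f+g'=0$, and the property fails by Theorem 1.

**Mish.** The non-symmetric function

$$\rho(t)=t\tanh\log(1+e^t)=t-\frac{2t}{(1+e^t)^2+1}$$

does have the property. With $c=\frac12\log2$, its poles are $t_n=c+\mathrm i\pi n/4$ for $n\equiv\pm3\pmod 8$. They are simple, with residues $t_n/(1\pm\mathrm i)$.

If (C) failed, a nonempty sum $\sum_j[\alpha_j\rho(a_jx+b_j)+\ell_j(x)\rho'(a_jx+b_j)]$ would be constant, with $a_j\neq0$, distinct pairs $(a_j,b_j)$, and $(\alpha_j,\ell_j)\ne0$. The poles of each unit lie on a vertical line. After an affine change of $x$, one of these lines is the imaginary axis, and the largest $|a_j|$ belonging to it is $1$.

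Let $n\equiv\pm3\pmod 8$ be a large prime. Then $a_jn\notin\mathbf Z$ whenever $|a_j|<1$, so only the units $\rho(c+x)$ and $\rho(c-x)$ can have a pole at $x=\mathrm i\pi n/4$. Denote their coefficients by $\alpha_\pm,\ell_\pm$, taken to be zero for an absent unit. Cancellation of the double pole gives

$$\frac{\ell_+(x)(c+x)}{1\pm\mathrm i}+\frac{\ell_-(x)(c-x)}{1\mp\mathrm i}=0.$$

Each of these two polynomial equations holds at infinitely many points, hence identically. Their determinant is nonzero, so $\ell_+=\ell_-=0$. The simple poles then give $\alpha_+=\alpha_-=0$ in the same way, a contradiction.

## 4 MATHEMATICAL PROOFS

We write $\Delta_sF(x)=F(x+s)-F(x)$, also for vector steps. Two classical facts will be used.

**Proposition 1** (Fréchet, 1909) *A continuous function $F$ on $\mathbf R$ with $\Delta_s^nF=0$ for all $s$ is a polynomial of degree less than $n$.*

**Proposition 2** (Phragmén–Lindelöf; see Titchmarsh, 1939, Chapter 5) *If an entire function of order at most $1$ is $O(1+|z|^p)$ on the sides of a sector of opening less than $\pi$, then it is $O(1+|z|^p)$ in that sector.*

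**Lemma 3** *If $\mathcal V$ contains a nonconstant polynomial, then $x\in\mathcal V$ and (C) fails. If (C) holds and $f+g'+xh'$ is a polynomial for some $f,g,h\in\mathcal V$, then $f,g,h$ are constant.*

**[Proof]** The space $\mathcal V$ is invariant under $\Delta_s$. Differencing a nonconstant polynomial therefore gives $x\in\mathcal V$, and the triple $(-1,x,0)$ violates (C).

For the second assertion, take $n\geq1$ larger than the degree of the polynomial. Applying $\Delta_s^n$ gives

$$\Delta_s^nf+\big(\Delta_s^ng+ns\,(\Delta_s^{n-1}h)(\cdot+s)\big)'+x\,(\Delta_s^nh)'=0 .$$

By (C), $\Delta_s^nh$ is constant for each $s$. Thus $h$ is a polynomial by Proposition 1, and it is constant by the first assertion. The same reasoning now applies to $g$ and $f$. **Q.E.D.**

The next lemma reduces identities on $\mathbf R^L$ to one variable. Separating directions by differences is a standard device for ridge functions (Buhmann & Pinkus, 1999).

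**Lemma 4** *Suppose that $\sum_j[\alpha_j\rho(z_j)+\ell_j\rho'(z_j)]$ is constant on $\mathbf R^L$, where $\mathbf u_j\ne\mathbf 0$ and the $\ell_j$ are affine. Let $\mathbf e$ be a unit vector and $J=\{j\mid\mathbf u_j\in\mathbf R\mathbf e\}$. Then, for each $\mathbf y\perp\mathbf e$, the sum over $J$ evaluated at $\mathbf y+t\mathbf e$ is a polynomial in $t$.*

**[Proof]** The sum over $J$ has the form $A(t)+\mathbf y\cdot\mathbf B(t)$, with $A$ and $\mathbf B$ continuous and $\mathbf B(t)\perp\mathbf e$. For $j\notin J$, choose $\mathbf v_j$ with $\mathbf u_j\cdot\mathbf v_j=0$ and $\mathbf e\cdot\mathbf v_j=1$. Then $\Delta_{s\mathbf v_j}^2$ annihilates the $j$th term.

Consequently $\Delta_{s\mathbf e}\prod_{j\notin J}\Delta^2_{s\mathbf v_j}$ annihilates $A+\mathbf y\cdot\mathbf B$. This operator is a product of $n$ differences, say, each of which shifts $t$ by $s$. The part linear in $\mathbf y$ gives $\Delta_s^n\mathbf B=0$ for all $s$, so $\mathbf B$ is a polynomial of degree less than $n$. The remaining part expresses $\Delta_s^nA$ as a linear combination of translates of the components of $\mathbf B$. Hence $\Delta_s^{2n}A=0$ for all $s$, and $A$ is a polynomial. **Q.E.D.**

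### Proof of Theorem 1

[ $\Leftarrow$ ] Assume (C), and consider (2) for a minimal network. Fix $i$, $\mathbf e$ and $\mathbf y\perp\mathbf e$. For $j\in J$ write

$$\mathbf u_j=a_j\mathbf e,\qquad \rho_j(t)=\rho(a_jt+\zeta_j),\qquad \ell_j(\mathbf y+t\mathbf e)=\beta_j+\gamma_jt.$$

By Lemma 4, $f+g'+th'$ is a polynomial, where

$$f=\sum_{j\in J}\alpha_{ij}\rho_j,\qquad g=\sum_{j\in J}\frac{w_{ij}\beta_j}{a_j}\rho_j,\qquad h=\sum_{j\in J}\frac{w_{ij}\gamma_j}{a_j}\rho_j.$$

These three functions are constant by Lemma 3, so their coefficients vanish by Lemma 2. Since $i,\mathbf e,\mathbf y$ are arbitrary and $\mathbf w_j\ne\mathbf 0$, all $\alpha_{ij}$ and $\ell_j$ vanish. Then $\alpha_{i0}=0$ as well.

[ $\Rightarrow$ ] Assume that (C) fails. A violating triple readily gives a singular network, but we must find one that is also minimal.

In such a triple, $g$ and $h$ are not both constant. Expanding them in independent units $\rho_j=\rho(a_jx+b_j)$, we obtain

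$$\sum_{j=1}^r(\beta_j+\gamma_jx)\,\rho'(a_jx+b_j)\in\mathcal V,\tag{4}$$

where $r\ge1$, each $(\beta_j,\gamma_j)\ne(0,0)$, and $1,\rho_1,\dots,\rho_r$ are linearly independent. Among all relations with these properties, choose one with the least $r$. Add units $\rho_{r+1},\dots,\rho_{r+d}$, with $d\geq0$, so that $1,\rho_1,\dots,\rho_{r+d}$ are independent and their span contains the function (4).

For $t>0$, consider the network

$$\mathbf F_t=\Big(\sum_{j=1}^rt^j\rho_j,\ \rho_{r+1},\dots,\rho_{r+d}\Big)^T,$$

which has $r+d$ hidden units and $d+1$ outputs. It is singular, because (2) can be solved with $\ell_j=t^{-j}(\beta_j+\gamma_jx)$ for $j\le r$ and $\ell_j=0$ for $j>r$. We claim that some $\mathbf F_t$ is minimal.

Suppose not. For each $t$, choose a minimal realization $\boldsymbol\theta(t)$ of the same map. Uncountably many of these have the same number $H'<r+d$ of units. An uncountable subset of a Euclidean space contains a non-isolated point. Hence, among these realizations, there are distinct $t_n\to t_*>0$ with $\boldsymbol\theta(t_n)\to\boldsymbol\theta(t_*)$. Write

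$$\mathbf F_{t_n}=W_n\,\boldsymbol\phi(\boldsymbol\omega_n)+\boldsymbol\eta_n,$$

where $\boldsymbol\omega_n\in\mathbf R^{2H'}$ lists the input weights and biases, and $\boldsymbol\phi(\boldsymbol\omega)$ is the column of hidden unit functions. A star denotes the corresponding quantity at $t_*$.

If $\boldsymbol\omega_n=\boldsymbol\omega_*$ for $r$ values of $n$, then by the Vandermonde determinant the span of $1$ and $\boldsymbol\phi(\boldsymbol\omega_*)$ contains $1,\rho_1,\dots,\rho_{r+d}$. This is impossible because $H'<r+d$. Passing to a subsequence, we may thus assume that $\delta_n=|\boldsymbol\omega_n-\boldsymbol\omega_*|>0$ and that $(\boldsymbol\omega_n-\boldsymbol\omega_*)/\delta_n$ converges to a unit vector. The components of

$$W_n\frac{\boldsymbol\phi(\boldsymbol\omega_n)-\boldsymbol\phi(\boldsymbol\omega_*)}{\delta_n}=\frac{\mathbf F_{t_n}-\boldsymbol\eta_n-W_n\boldsymbol\phi(\boldsymbol\omega_*)}{\delta_n}$$

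lie in a fixed finite-dimensional subspace of $\mathcal V$, which is closed under pointwise limits. Letting $n\to\infty$, we obtain affine functions $\ell_j^*$, not all zero, such that

$$\sum_{j=1}^{H'}w^*_{ij}\,\ell_j^*(x)\,\rho'(z_j^*)\in\mathcal V,\qquad(1\le i\le d+1).\tag{5}$$

Let $N=\{j\mid\ell_j^*\ne0\}$, and let $m$ be the rank of the submatrix of $W_*$ formed by the columns in $N$. By Lemma 2, $m\ge1$. The whole matrix $W_*$ has rank $d+1$, since the components of $\mathbf F_{t_*}$ are independent modulo constants. Hence $d+1\le m+H'-|N|$.

The row space of the submatrix contains a nonzero vector with at least $m-1$ zero entries. The corresponding combination of the relations (5) has at least one term and at most

$$|N|-m+1\le H'-d<r$$

terms. Its units and $1$ are independent by Lemma 2. This contradicts the choice of $r$. **Q.E.D.**

### Independence of units with positive weights

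We first show that the high derivatives of an admissible function are concentrated on intervals of length much less than their order.

**Lemma 5** *If $\rho$ is admissible, there are $\kappa\in[0,1)$, $R\ge1$ and $0<s<s'$ such that:*

1. *for every $\mu>0$, $m_k\le\exp(\mu k^{2-\kappa})$ for all large $k$;*
2. *$|\rho^{(k)}(x)|\le k^{sk}$ for $|x|\ge Rk^\kappa$ and all large $k$;*
3. *$m_k\ge k^{s'k}$ for infinitely many $k$.*

**[Proof]** Put $R=2R_0$. If $m_k\ge k^{3k}$ infinitely often, take $\kappa=0$, $s=2$, $s'=3$, and use (A2) and (3).

Otherwise $m_k<k^{3k}$ for large $k$, so assertion 1 holds for every $\kappa<1$. We claim that for some $\delta\in(0,1)$ we have $m_k\ge k^{\delta k}$ infinitely often. If not, Taylor's theorem shows that $\rho$ extends to an entire function of order at most $1$. By (A1) this function is $O(1+|z|^p)$ on $|\mathrm{Im}\,z|\le\varepsilon_0|\mathrm{Re}\,z|/2$. Proposition 2 gives the same bound on the two remaining sectors. Then $\rho$ is a polynomial, which is excluded.

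Take $\kappa=1-\delta/3$, $s=\delta/2$ and $s'=\delta$. For $|x|\ge Rk^\kappa$ and large $k$, (3) gives

$$|\rho^{(k)}(x)|\le C_0^k\,k^{\delta k/3+p}\le k^{sk}.$$

**Q.E.D.**

The following lemma is the analytic core of the paper. That a rescaling identity limits smoothness is familiar from refinement equations, which contain no derivatives (Daubechies & Lagarias, 1991; Wang & Xu, 2011). Our identity couples derivatives of consecutive orders and has unbounded coefficients. We handle this by maximizing over the order of the derivative and the point simultaneously.

**Lemma 6** *Let $\rho$ be admissible, and let $(a_j,b_j)$ be finitely many distinct pairs with $a_j>0$. If*

$$\sum_j\big[\alpha_j\,\rho(a_jx+b_j)+(\beta_j+\gamma_jx)\,\rho'(a_jx+b_j)\big]\tag{6}$$

*is a polynomial, where the coefficients are real, then all $\alpha_j,\beta_j,\gamma_j$ are zero.*

**[Proof]** Suppose otherwise, and discard the indices whose three coefficients vanish. Among the pairs with the largest $a_j$, give the index $1$ to the one with the largest $b_j$. An increasing affine change of $x$ makes $(a_1,b_1)=(1,0)$. There are then $\lambda\in(0,1)$ and $d\in(0,1]$ such that each $j\ne1$ satisfies either $a_j\le\lambda$, or $a_j=1$ and $b_j\le-d$.

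Differentiating (6) $k$ times, for large $k$, gives $\sum_jE_j=0$, where

$$E_j=a_j^k\Big[\Big(\alpha_j+\frac{k\gamma_j}{a_j}\Big)\rho^{(k)}(a_jx+b_j)+(\beta_j+\gamma_jx)\,\rho^{(k+1)}(a_jx+b_j)\Big].\tag{7}$$

We shall find $k$ and $x$ at which $E_1$ dominates the other terms.

*The weight.* Take $\kappa,R,s,s'$ from Lemma 5. Choose $\varepsilon>0$ so small that $\lambda e^{6\varepsilon}<1$ and, if $\gamma_1\ne0$, also $\varepsilon(|\beta_1|+|\gamma_1|)\le|\gamma_1|$. Put

$$\mu=\frac{\varepsilon d}{12R},\qquad\tau_k=\frac{\varepsilon k^{1-\kappa}}{2R},\qquad\Psi(k,x)=\mu k^{2-\kappa}+\max\{-\varepsilon k,\min\{\varepsilon k,\tau_kx\}\}.$$

The function $\Psi$ is nondecreasing in $x$, and it equals $\mu k^{2-\kappa}+\tau_kx$ for $|x|\le2Rk^\kappa$. We also have

$$\mu(k+1)^{2-\kappa}-\mu k^{2-\kappa}\le3\mu k^{1-\kappa}=\frac{d\tau_k}2,\qquad0\le\tau_{k+1}-\tau_k\le\frac{\varepsilon}{2Rk^\kappa}.\tag{8}$$

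*The maximum point.* Let $K>p$ be a large integer with $m_K\ge K^{s'K}$. Choose $(k,x)$ to maximize

$$|\rho^{(k)}(x)|\,e^{-\Psi(k,x)}$$

over all integers $k\ge K$ and all $x\in\mathbf R$. The maximum exists: the supremum over $x$ tends to $0$ as $k\to\infty$ by Lemma 5(1), and each $\rho^{(k)}$ vanishes at infinity by (3). Put $Y=|\rho^{(k)}(x)|>0$.

In what follows, $K\to\infty$ through the integers provided by Lemma 5(3), so that $k\to\infty$ too. All implied constants are independent of $K$.

For large $K$, the function $\mu t^{2-\kappa}-s't\log t$ increases on $t\ge K$. Comparison with a point at which $|\rho^{(K)}|=m_K$ gives

$$Y\ge K^{s'K}\exp\big(\mu k^{2-\kappa}-\mu K^{2-\kappa}-2\varepsilon k\big)\ge k^{s'k}e^{-2\varepsilon k}>k^{sk}.$$

By Lemma 5(2), $|x|<Rk^\kappa$. Thus $\Psi(k,\cdot)$ has slope $\tau_k$ near $x$. Since $\rho$ is real, the first-order condition at the maximum reads

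$$\rho^{(k+1)}(x)=\tau_k\,\rho^{(k)}(x).\tag{9}$$

Maximality also gives

$$|\rho^{(l)}(y)|\le Y\,e^{\Psi(l,y)-\Psi(k,x)},\qquad(l\in\{k,k+1\},\ y\in\mathbf R).\tag{10}$$

*The first term.* By (9),

$$|E_1|=\big|\alpha_1+k\gamma_1+(\beta_1+\gamma_1x)\tau_k\big|\,Y.$$

Both $\tau_k$ and $|x|\tau_k$ are at most $\varepsilon k/2$. If $\gamma_1\ne0$, the factor multiplying $Y$ is therefore at least $k|\gamma_1|/2-|\alpha_1|$. If $\gamma_1=0$ and $\beta_1\ne0$, it tends to infinity with $\tau_k$. In the remaining case it equals $|\alpha_1|\ne0$. Hence $|E_1|\ge c_1Y$ for some constant $c_1>0$ and all large $K$.

*The other terms.* The coefficients inside the brackets in (7) are $O(k)$, because $|x|<Rk$.

If $a_j\le\lambda$, we use the bound

$$\Psi(l,y)-\Psi(k,x)\le3\mu k^{1-\kappa}+\varepsilon(2k+1)\le6\varepsilon k,$$

valid for every $y$. By (10), $|E_j|\le O(k)(\lambda e^{6\varepsilon})^kY=o(Y)$.

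If $a_j=1$ and $b_j\le-d$, note that $|x-d|\le2Rk^\kappa$. Monotonicity and (8) give

$$\Psi(l,x+b_j)-\Psi(k,x)\le\Psi(l,x-d)-\Psi(k,x)\le\frac{d\tau_k}2+\frac\varepsilon2-d\tau_k .$$

By (10), $|E_j|\le O(k)e^{-d\tau_k/2}Y$. This is $o(Y)$, since $\tau_k$ grows like a positive power of $k$.

These estimates contradict $\sum_jE_j=0$. **Q.E.D.**

### Proof of Theorem 2

Let the $z_j$ be nonconstant and distinct up to sign. Assume either that $\rho$ is nearly symmetric, or that no $\mathbf u_j$ is a negative multiple of another. We claim that

$$\sum_j[\alpha_j\rho(z_j)+\ell_j\rho'(z_j)]\ \text{ is constant}\quad\Longrightarrow\quad\alpha_j=0\text{ and }\ell_j=0\text{ for all }j.\tag{11}$$

By Lemma 4, the terms belonging to a direction $\mathbf e$ sum to a polynomial on each line $\mathbf y+t\mathbf e$. Under the second assumption we can orient $\mathbf e$ so that all their slopes are positive. Under the first, we replace $z_j$ by $-z_j$ wherever the slope is negative, which changes only the polynomial and the signs of coefficients. In both cases the resulting pairs are distinct. Lemma 6 shows that their $\alpha_j$ vanish and that their $\ell_j$ vanish on the line. Varying $\mathbf y$ and $\mathbf e$ proves (11).

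Parts 2 and 3 follow by applying (11) to each identity in (2) and using $\mathbf w_j\ne\mathbf 0$.

Now let $\rho$ be symmetric. By (11) and Lemma 2, irreducibility and minimality are equivalent. In a reducible network, either some $\mathbf w_j$ vanishes or $1,\rho(z_1),\dots,\rho(z_H)$ are dependent. In both cases (2) has a nonzero solution. Together with part 2, this proves part 1. **Q.E.D.**

### Proof of Theorem 3

We begin with an observation. Let $\mathcal E$ be $\mathcal V_+$ or $\mathcal T_+$, and suppose that $\mathcal E$ contains no nearly symmetric function. If $A,B\in\mathcal E$ and $A(x)+B(-x)=0$, then $A+B$ is odd and $A-B$ is even. Both must be polynomials, so $A$ and $B$ are polynomials. By Lemma 6, all coefficients of units and their derivatives in $A$ and $B$ vanish.

Splitting a relation according to the signs of its slopes, we conclude:

- if $\mathcal V_+$ contains no nearly symmetric function, then $1$ and the units $\rho(ax+b)$, $a\ne0$, are linearly independent;
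- if $\mathcal T_+$ contains none, then (C) holds.

[ $\Leftarrow$ ] In case (a), take a minimal network computing $x$. Differentiation gives $\sum_jw_{1j}u_j\rho'(z_j)=1$, so this network is singular.

In case (b), let $F=f_0+g_0'+xh_0'\in\mathcal T_+$ be nearly symmetric. Since $F\notin\mathcal V_+$, the functions $g_0,h_0$ are not both constant. For the appropriate sign, the polynomial $F(x)\pm F(-x)$ equals $f+g'+xh'$, with $f\in\mathcal V$ and

$$g(x)=g_0(x)\mp g_0(-x),\qquad h(x)=h_0(x)\pm h_0(-x).$$

By the independence of the units, $g$ and $h$ are not both constant. Lemma 3 shows that (C) fails. Expand a violating triple in distinct units, and form the network with one output that sums these units. It is singular by Lemma 1, and minimal by the independence of the units.

[ $\Rightarrow$ ] Suppose that neither (a) nor (b) holds. By Theorem 1 it suffices to prove (C). By the opening observation, we may assume that $\mathcal V_+$ contains a nearly symmetric function.

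Let $\mathcal W$ be the sum of $\mathcal V_+$ and the space of polynomials. Let $G$ be the group of operators $S_{a,b}F(x)=F(ax+b)$ with $a>0$, and let $\mathcal A$ be its real group algebra. The space $\mathcal W$ is invariant under $\mathcal A$.

Conditions (A1) and (A2) are preserved by invertible affine substitutions and linear combinations. Thus every non-polynomial $F\in\mathcal V$ is admissible, and Lemma 6 shows that $AF$ is not a polynomial when $0\ne A\in\mathcal A$. In particular, $\mathcal A$ has no zero divisors.

We claim that for every $F\in\mathcal V$ there is a nonzero $A\in\mathcal A$ with $AF\in\mathcal W$. Put $\check\rho(x)=\rho(-x)$. Modulo $\mathcal W$ we have $F=B\check\rho$ for some $B\in\mathcal A$. Reflecting the nearly symmetric function in $\mathcal V_+$ gives a nonzero $D\in\mathcal A$ with $D\check\rho\in\mathcal W$.

We now use the counting argument of Tamari (1954). Let $Q\subset G$ be the union of the supports of $B$ and $D$. The group $G$ is solvable, hence amenable, so there is a finite set $U\subset G$ with $|UQ|<2|U|$. By comparing dimensions, $AB=A'D$ for some $A,A'$ supported in $U$ and not both zero. Since there are no zero divisors, $A\ne0$. Then $AF\in\mathcal W$, as claimed.

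Now let $f+g'+xh'=0$, where $f,g,h\in\mathcal V$ are not all polynomials. Applying a nonzero $A=\sum c_jS_{a_j,b_j}$ gives the same equation for the triple

$$(Af,\ A_1g+A_2h,\ Ah),\qquad A_1=\sum\frac{c_j}{a_j}S_{a_j,b_j},\quad A_2=\sum\frac{c_jb_j}{a_j}S_{a_j,b_j}.$$

The map $A\mapsto A_1$ is a linear bijection of $\mathcal A$. Considering $h$, $g$ and $f$ in turn, we see that the new triple again has a non-polynomial member. By the claim, three such operations bring first $h$, then $g$, then $f$ into $\mathcal W$. This contradicts Lemma 6.

Hence $f,g,h$ are polynomials. Since $x\notin\mathcal V$, they are constant by Lemma 3. **Q.E.D.**

### Proof of Theorem 4

In each part we construct an irreducible singular network. We then check that $1$ and the units with positive slopes are linearly independent, so that the network is minimal by symmetry and Lemma 2.

**Part 1.** We use a classical family of infinite convolutions (Fabius, 1966; Rvachev, 1990). Put $\lambda=e^{-2c}$. Let $\rho$ be the distribution function of $\sum_{n\ge0}\lambda^nU_n$, where the $U_n$ are independent and uniform on $[-1,1]$. Then $\rho(x)+\rho(-x)=1$, and $\rho(x)=0$ exactly when $x\le x_0=-1/(1-\lambda)$.

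Conditioning on $U_0$ gives $\rho(x)=\frac12\int_{x-1}^{x+1}\rho(y/\lambda)\,dy$. Thus $\rho\in C^\infty$ and

$$2\rho'(x)=\rho\Big(\frac{x+1}\lambda\Big)-\rho\Big(\frac{x-1}\lambda\Big).\tag{12}$$

It follows that $m_{k+1}\le\lambda^{-k}m_k$, so $m_k\le e^{ck^2}$. By (12), the irreducible network that sums the three units with arguments $x$ and $(x\pm1)/\lambda$ is singular.

Suppose that $1$ and some distinct units with positive slopes satisfy a relation in which every unit has a nonzero coefficient $c_j$. Letting $x\to-\infty$ shows that the constant term is zero. Consider the leftmost point at which one of the arguments equals $x_0$. Just to its right the relation reads $\sum c_j\rho(x_0+a_jt)=0$, where the slopes that occur are distinct.

Isolating the largest slope and using monotonicity, we obtain

$$\rho(x_0+t)\le C\rho(x_0+\nu t)$$

for all small $t>0$ and some $\nu\in(0,1)$. Hence $\rho(x_0+t)\le C^n\rho(x_0+\nu^nt)$ for all $n$. The right side tends to $0$, because all derivatives of $\rho$ vanish at $x_0$. This contradicts $\rho(x_0+t)>0$.

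**Part 2.** Let $\varphi(\xi)=\exp(-1/\cos\xi)$ for $|\xi|<\pi/2$, and $\varphi=0$ elsewhere. Then $\psi(x)=\int\varphi(\xi)e^{\mathrm ix\xi}d\xi$ is an entire function whose restriction to $\mathbf R$ is a real, even Schwartz function. Transforming the identity $\varphi'\cos^2\xi+\varphi\sin\xi=0$ gives

$$(x+2)\psi(x+2)+2x\psi(x)+(x-2)\psi(x-2)+2\psi(x+1)-2\psi(x-1)=0.\tag{13}$$

The primitive

$$P(x)=\int_0^x\psi(t)\,dt=2\int_0^{\pi/2}\frac{\varphi(\xi)}\xi\sin(x\xi)\,d\xi$$

is positive for $x>0$, because $\varphi(\xi)/\xi$ is decreasing. It tends to $\pi\varphi(0)>0$ as $x\to\infty$. For $0<\delta<1$ define

$$\rho(x)=\sum_{n\ge0}e^{-n\delta^2}P(e^{-n\delta}x).$$

This function is entire, odd, and bounded on $\mathbf R$. It satisfies (A2), since $m_k\le C(\pi/2)^k$.

We show that $\rho'>0$ when $\delta$ is small. Choose $x_1>0$ with $\psi>0$ on $[0,x_1]$. Then $\rho'>0$ on this interval. For $x\ge x_1$, put $\Phi_\delta(y)=e^{(1+\delta)y}\psi(e^y)$. We have

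$$\delta\,x^{1+\delta}\rho'(x)=\delta\sum_{n\ge0}\Phi_\delta(\log x-n\delta)=\int_0^xt^\delta\psi(t)\,dt+O(\delta).$$

The error of this Riemann sum is at most $\delta\int|\Phi_\delta'|$, so it is uniform in $x$. As $\delta\to0$, the right side tends uniformly to $P(x)$, whose infimum on $[x_1,\infty)$ is positive. Since $\rho'$ is even, it is positive everywhere for small $\delta$.

Now substitute $\psi(x)=\rho'(x)-e^{-\delta-\delta^2}\rho'(e^{-\delta}x)$ in (13). The result shows that the irreducible network summing the ten units with arguments $x+n$ and $e^{-\delta}(x+n)$, $-2\le n\le2$, is singular.

Finally, the Fourier transform of $\rho'$ is a positive multiple of $\sum_ne^{-n\delta^2}\varphi(e^{n\delta}\xi)$. It is positive on $(-\pi/2,\pi/2)$ and zero elsewhere. Suppose that $\sum_jc_j\rho(a_jx+b_j)$ is constant, with distinct pairs, $a_j>0$ and $c_j\ne0$. Let $a$ be the largest slope. Differentiating and taking Fourier transforms gives

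$$\sum_{j:\,a_j=a}c_je^{\mathrm ib_j\xi/a}=0$$

on an interval just below $a\pi/2$. This is impossible, because these $b_j$ are distinct. **Q.E.D.**

## 5 CONCLUSION

Minimality implies regularity exactly when the activation function satisfies condition (C). For symmetric functions with sector-analytic tails of polynomial growth, this follows from the derivative bound $\exp(o(k^2))$, and no bound $\exp(ck^2)$ suffices. Removing redundant hidden units therefore restores a positive definite information matrix for all the usual symmetric analytic sigmoids. Minimal Mish networks are also regular, whereas minimal softplus, GELU, SiLU and ELU networks can be singular.

Two questions remain. Condition (b) of Theorem 3 is a criterion and does not list the exceptional functions, so an effective test for it would be useful, for example among rational functions. Also, our results concern one hidden layer, and deeper networks require a further condition. The symmetric admissible function $\rho(t)=t/\sqrt{1+t^2}$ satisfies

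$$\rho(w\rho(x))=\frac{w}{\sqrt{1+w^2}}\;\rho\big(\sqrt{1+w^2}\,x\big),$$

so a chain of two such units can be singular although all its weights are nonzero. We do not know which activation functions admit identities of this kind between layers.
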